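# A First-Order Splitting Algorithm That Recovers Random Low-Rank Matrices from Gross Errors up to the Information-Theoretic Limit

Claude

*Autonomous unpublished manuscript*

**Abstract.** An $n\times n$ matrix of rank $\rho n$, with Haar singular vectors and known mean square, is observed with i.i.d. errors of density $\alpha$ and Gaussian noise of known level $\sigma$. We study a splitting algorithm that uses one entrywise map and one singular value decomposition per iteration. Suppose that $\alpha<(1-\rho)^2$ and that the corrupted entries are missing, or mostly have errors above a constant depending only on $\rho$ and $\alpha$. We prove that, as $n\to\infty$, the mean squared error after $k$ iterations is at most $q^k+C\sigma^2$ with $q<1$. The threshold is optimal: for Gaussian factors and errors with a regular density, no estimator attains error $O(\sigma^2)$ when $\alpha>(1-\rho)^2$. Principal component pursuit already fails, for every weight, when $\alpha>(1-\rho)^3$. For errors of arbitrary magnitude, our guarantee holds when $2\alpha\log(e/\alpha)<(1-\rho)^2$. The results concern any fixed accuracy as $n\to\infty$, not exact recovery at finite $n$.

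## 1. Introduction

Our subject is the recovery of a matrix $L^*\in\mathbb R^{n\times n}$ from the observation

$$M=L^*+S^*+\sigma Z^*, \tag{1}$$

where $L^*$ has rank $\rho n$, a fraction $\alpha$ of the entries of $S^*$ are nonzero, and $Z^*$ is dense noise. The standard approach is stable principal component pursuit (SPCP) [2]:

$$\min_{L,S}\ \|L\|_*+\lambda\|S\|_1\quad\text{s.t.}\quad\|M-L-S\|_F\le\delta. \tag{2}$$

Ma, Ni, Zhu, and Yu [1] solve a nonnegative version of (2) by a primal-dual method whose iterations consist of one singular value decomposition (SVD) and entrywise operations. In their experiments $\rho$ and $\alpha$ are fixed, the errors are much larger than the entries of $L^*$, and the iteration count does not grow with $n$.

This raises the question of how much a bounded number of such iterations can recover. The matrix $L^*$ has $\rho(2-\rho)n^2$ degrees of freedom, and there are $(1-\alpha)n^2$ clean entries. Hence the most that one can hope for is the region

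$$\alpha<(1-\rho)^2. \tag{3}$$

The guarantees known to us stay far from (3). For $\sigma=\delta=0$, program (2) is exact for incoherent matrices of rank $O(n/\log^2n)$ under a constant fraction of random errors [3, 4]. Completion of random matrices of small proportional rank is treated in [5], and stability is studied in [2, 6]. The fast nonconvex methods in [7, 8] allow worst-case errors but require $\alpha=O(1/\operatorname{rank}L^*)$.

There is evidence that efficient methods can approach the counting bound. It comes from experiments on matrix completion [9], from nonrigorous statistical physics [10], and from message passing with dense random measurements [11, 12]. The rigorous theory of message passing with spectral denoisers [13] assumes a Gaussian measurement operator, and so does not apply to (1).

We show that the whole region (3) is attainable when the errors are gross. We work with Haar singular vectors, i.i.d. errors, and known signal and noise levels (Assumption 4), and we let $n\to\infty$ with the number of iterations fixed. There are three main results.

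1. If (3) holds and the errors are mostly larger than a constant $K(\rho,\alpha)$, Algorithm 1 reaches mean squared error $\varepsilon+O(\sigma^2)$ with $O(\log(1/\varepsilon))$ SVDs. This includes matrix completion at every sampling rate above $\rho(2-\rho)$. Errors of arbitrary magnitude are allowed at the price of a logarithmic factor in (3). See Corollary 10.
2. If $\alpha>(1-\rho)^2$, no estimator attains error $O(\sigma^2)$ for Gaussian factors and errors with a regular density. See Theorem 11.
3. If $\alpha>(1-\rho)^3$, all solutions of (2) stay away from $(L^*,S^*)$, whatever $\lambda$ and $\delta$ are. Thus, for gross errors, the convex program is strictly suboptimal at every $\rho\in(0,1)$. See Theorem 12.

The notion of optimality is the one used for compressed sensing in [14, 15].

The ingredients of the algorithm are known. The divergence-free correction comes from orthogonal and vector message passing [16, 17], and was applied to robust PCA in [18]. The spectral map is the rotationally invariant denoiser of [19, 20]. Our contribution is the analysis, which rests on a sharp bound for that denoiser in terms of the rank alone and on a rigorous state evolution for alternating entrywise and spectral maps. The latter uses graph matrices [21], in the spirit of the tree expansion of vector iterations in [22].

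Section 2 collects preliminaries, and Section 3 states the algorithm. Section 4 proves its convergence. Section 5 derives the three results above, and Section 6 concludes.

## 2. Preliminaries

**2.1. Notation.** Put $\theta=1-\rho$, where $0<\rho<1$. For $n\times n$ matrices we use the normalized quantities

$$\langle A,B\rangle=n^{-2}\operatorname{tr}(A^TB),\qquad \|A\|=\|A\|_F/n .$$

We write $\operatorname{av}A$ for the average entry and $A\circ B$ for the entrywise product. The letter $\gamma$ denotes a standard Gaussian variable, independent of everything else.

The expression $f(A)$ applies $f$ to each entry of an $n\times n$ matrix. For odd $f$ and an SVD $A=U\Sigma V^T$, put $f[A]=\sqrt n\,Uf(\Sigma/\sqrt n)V^T$. If $\hat A=\begin{pmatrix}0&A\\A^T&0\end{pmatrix}$ is the dilation of $A$, then the dilation of $f[A]$ is $\sqrt n f(\hat A/\sqrt n)$ in the sense of functional calculus. Consequently, $\|f[A]-f[B]\|\le\operatorname{Lip}(f)\|A-B\|$. Let $\mu(A)$ be the empirical eigenvalue law of $\hat A/\sqrt n$.

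For a symmetric probability measure $\mu$ and a $C^1$ function $h$, define

$$\operatorname{div}_\mu h=\iint\frac{h(x)-h(y)}{x-y}\,d\mu(x)\,d\mu(y),\qquad h_{\mu,\eta}(x)=\int\frac{2(x-y)}{(x-y)^2+\eta^2}\,d\mu(y). \tag{4}$$

The first quotient is read as $h'(x)$ when $x=y$.

**2.2. Singular Values under Gaussian Noise.** Let $\nu$ be a compactly supported probability measure on $[0,\infty)$, with symmetrization $\tilde\nu$. Let $\mu_u$ be the free additive convolution of $\tilde\nu$ with the semicircle law of variance $u>0$.

We use two classical facts [23–25]. First, if the singular values of $L_n/\sqrt n$ have limit law $\nu$ and $Z_n$ is an independent standard Gaussian matrix, then $\mu(L_n+\sqrt uZ_n)\to\mu_u$ weakly in probability. Second, the transform $G(\zeta)=\int(\zeta-x)^{-1}d\mu_u(x)$ satisfies

$$G(\zeta)=\int\frac{d\tilde\nu(y)}{\zeta-uG(\zeta)-y},\qquad\operatorname{Im}\zeta>0. \tag{5}$$

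The next lemma reflects the fact that determinantal varieties are minimal submanifolds [26].

**Lemma 1.** *Let $F(X)$ be the squared Frobenius distance from $X$ to the matrices of rank at most $r$. If $\operatorname{rank}L\le r$ and $Z$ is standard Gaussian, then $\mathbb EF(L+Z)\le(n-r)^2$.*

*Proof.* We have $F(X)-\|X\|_F^2=-\max_P\|XP\|_F^2$, where $P$ runs over orthogonal projections of rank $r$. This function is concave. Hence $F$ is twice differentiable almost everywhere in Alexandrov's sense, and its distributional Laplacian is at most its pointwise Laplacian.

Take an invertible $X$, and use coordinates in which $X=\operatorname{diag}(\Sigma_1,\Sigma_2)$, with $\Sigma_1$ containing the $r$ largest singular values. Subtracting the Schur complement from the lower right block leaves a matrix of rank $r$. Thus, for small $H$,

$$F(X+H)\le\|\Sigma_2+H_{22}-H_{21}(\Sigma_1+H_{11})^{-1}H_{12}\|_F^2,$$

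with equality at $H=0$. The quadratic part of the right side is $\|H_{22}\|_F^2-2\operatorname{tr}(\Sigma_2H_{21}\Sigma_1^{-1}H_{12})$, whose Laplacian is $2(n-r)^2$. Therefore $\Delta F\le2(n-r)^2$.

The heat equation now gives $\frac d{du}\mathbb EF(L+\sqrt uZ)\le(n-r)^2$. Integrate from $F(L)=0$. □

**Lemma 2.** *Suppose that $\nu(\{0\})\ge\theta$ and $0<t<\theta^2$, and set*

$$\eta=\big((\theta^2-t)/144\big)^{3/2}. \tag{6}$$

*For every $u>0$, the function $h=h_{\mu_u,\eta\sqrt u}$ satisfies $\operatorname{div}_{\mu_u}h>0$ and*

$$\frac{\int h^2\,d\mu_u}{(\operatorname{div}_{\mu_u}h)^2}\le\frac ut. \tag{7}$$

*Proof.* By scaling, take $u=1$, and write $\mu=\mu_1$ and $G=a-ib$.

We first bound $G'$, following [24]. Let $\operatorname{Im}\zeta=\epsilon\in(0,1]$ and $\omega=\zeta-G(\zeta)$. Put $I=\int|\omega-y|^{-2}d\tilde\nu$ and $A=\int(\omega-y)^{-2}d\tilde\nu$. From (5), $I=b/(\epsilon+b)$ and $G'=-A/(1-A)$. We have $|A|\le I<1$, and Jensen's inequality gives

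$$\operatorname{Re}(1-A)=1-I+2(\epsilon+b)^2\int|\omega-y|^{-4}d\tilde\nu\ \ge\ \frac\epsilon{\epsilon+b}+2b^2\ \ge\ \frac{\epsilon^{2/3}}2 .$$

For the last step, distinguish $b\le\epsilon^{1/3}$ from $b>\epsilon^{1/3}$. Thus $G$ extends continuously to $\mathbb R$, the measure $\mu$ has density $b/\pi$, and $|G(x+i\eta)-G(x)|\le6\eta^{1/3}$. In particular, $|h-2a|\le12\eta^{1/3}$ on $\mathbb R$.

Since $G(\zeta)=O(1/|\zeta|)$, Cauchy's theorem gives $\int_{\mathbb R}G^3dx=0$. Taking imaginary parts, we obtain

$$\Phi:=\int(2a)^2d\mu=\frac4{3\pi}\int b^3\,dx .$$

Apply Lemma 1 with $r/n\to1-\theta$ to matrices with limit law $\nu$. Keeping only the $n-r$ smallest singular values yields

$$\int(4\theta-x^2)_+\,d\mu\ge4\theta^2-\theta^2 .$$

Put $b_0=(\theta-x^2/4)_+^{1/2}$. The last inequality says that $\int b_0^2b\,dx\ge3\pi\theta^2/4=\int b_0^3\,dx$. Since $b^3\ge3b_0^2b-2b_0^3$, it follows that $\Phi\ge\theta^2$.

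Finally, replace $1/(x-y)$ by $(x-y)/((x-y)^2+\epsilon^2)$ in the first integral of (4), and let $\epsilon\to0$. This shows that $\operatorname{div}_\mu h=\int2ah\,d\mu$. Hence

$$2\operatorname{div}_\mu h-\int h^2d\mu=\Phi-\int(h-2a)^2d\mu\ge\theta^2-144\eta^{2/3}=t .$$

Both assertions follow, because $x^2/y\ge2x-y$ for $y>0$. □

**2.3. Convergence of Operators.** Let $\mathcal H$ and $\mathcal H_n$ be Hilbert spaces, and let $\mathcal D\subset\mathcal H$ be a dense subspace. Suppose that the linear maps $J_n:\mathcal D\to\mathcal H_n$ satisfy $\|J_np\|\to\|p\|$.

We write $A_n\rightsquigarrow a$ if, for every $\varepsilon>0$, some $p\in\mathcal D$ satisfies $\|a-p\|\le\varepsilon$ and $\limsup\|A_n-J_np\|\le\varepsilon$. This relation is linear and implies $\|A_n\|\to\|a\|$. We need the following form of Trotter's approximation theorem [27].

**Lemma 3.** *Let $T_n$ and $T$ be self-adjoint, with $T_nJ_np\rightsquigarrow Tp$ for all $p$ in a core $\mathcal D_0\subset\mathcal D$ of $T$. Let $f$ be a bounded Borel function whose discontinuities form a null set for the spectral measure of $T$. Then $A_n\rightsquigarrow a$ implies $f(T_n)A_n\rightsquigarrow f(T)a$.*

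*Proof.* Complexify the spaces, and take $\zeta=\pm i$ and $p\in\mathcal D_0$. Both $\limsup\|(T_n-\zeta)^{-1}A_n-J_np\|$ and $\|(T-\zeta)^{-1}a-p\|$ are at most $\|a-(T-\zeta)p\|$. This can be made arbitrarily small because $\mathcal D_0$ is a core. The claim therefore holds for resolvents and, by products and uniform limits, for all $f\in C_0(\mathbb R)$.

It follows that the spectral measures of $(T_n,A_n)$ converge weakly to that of $(T,a)$. For general $f$, choose $f_0\in C_0(\mathbb R)$ close to $f$ in $L^2$ of the limit measure. Then $\|(f-f_0)(T_n)A_n\|\to\|(f-f_0)(T)a\|$, which is small. □

## 3. The Main Algorithm

**3.1. Assumption.** The following model is in force from now on.

**Assumption 4.** The matrices $L^*,S^*,Z^*$ in (1) are independent, and the following hold.

(i) $L^*=U\Sigma V^T$ with independent $U,\Sigma,V$, where $U$ and $V$ are Haar orthogonal. The empirical singular value law of $L^*/\sqrt n$ converges in probability, in the 2-Wasserstein distance, to a compactly supported $\nu$ with $\nu(\{0\})\ge1-\rho$ and $\int x^2d\nu=1$.

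(ii) The entries of $S^*$ are i.i.d. copies of a variable $S$ whose law does not depend on $n$, and $\mathbb P(S\ne0)\le\alpha$.

(iii) The entries of $Z^*$ are i.i.d. standard Gaussian, and $\sigma\in[0,1]$ is known.

The normalization in (i) means that the mean square of $L^*$ is known. The algorithm knows neither $\nu$ nor the law of $S$, and $S$ need not be symmetric or have moments. We allow the value $S=\infty$, which marks a missing entry.

**3.2. Motivation.** Suppose that $X$ is a signal plus Gaussian noise of variance $u$, and that a map $h$ has mean slope one. By Stein's identity, the error of $X-h(X)$ is uncorrelated with the noise and has variance $\|h(X)\|^2-u$. If $h$ is twice a proximal residual, this step is the reflection used in Peaceman–Rachford splitting. Here the factor two is replaced by the reciprocal of the mean slope.

By Lemma 2, a spectral step can multiply the variance by at most about $\theta^{-2}-1$. An entrywise step that discards gross errors multiplies it by about $\alpha/(1-\alpha)$. The product of these factors is below one exactly when (3) holds. It remains to prove that each step sees Gaussian noise, although the same data are reused.

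**3.3. Description of the Algorithm.** Let $\psi:\mathbb R\to\mathbb R$ be bounded, continuous, and piecewise linear with finitely many pieces. For missing entries, set $\psi(\infty)=\psi'(\infty)=0$.

> **Algorithm 1**
>
> **Step 0.** Input $M$, $\sigma$, $\psi$, and $\eta>0$. Set $L^0=0$, $v_0=1$, and $k=0$.
>
> **Step 1.** With $s_k=(v_k+\sigma^2)^{1/2}$ and $Y^k=(M-L^k)/s_k$, set
> $$P^k=s_k\,\frac{\psi(Y^k)-\operatorname{av}\psi(Y^k)}{\operatorname{av}\psi'(Y^k)},\qquad X^k=L^k+P^k,\qquad u_k=\|P^k\|^2-v_k .$$
>
> **Step 2.** With $\mu=\mu(X^k)$ and $h=h_{\mu,\eta\sqrt{u_k}}$, set
> $$Q^k=\frac{h[X^k]}{\operatorname{div}_\mu h},\qquad L^{k+1}=X^k-Q^k,\qquad v_{k+1}=\|Q^k\|^2-u_k .$$
>
> **Step 3.** Increase $k$ and return to Step 1.

**Remark 5.** An iteration costs one SVD, one matrix product, and $O(n^2)$ further operations. The algorithm halts if $u_k$, $v_k$, or a denominator is not positive. Under the conditions of Theorem 9, this has probability $o(1)$ for each fixed $k$.

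## 4. Global Convergence

We first express the data through i.i.d. variables. Let $W$ be a standard Gaussian matrix with the same ordered singular vectors as $L^*$ and with independent singular values. Let $g$ be a bounded, odd, nondecreasing function that transports the quarter-circle law to $\nu$. By Assumption 4(i),

$$\tilde L:=g[W]\quad\text{satisfies}\quad\|\tilde L-L^*\|\to0\ \text{ in probability}. \tag{8}$$

Put $N=S^*+\sigma Z^*$ and $\xi_{ij}=(W_{ij},S^*_{ij},Z^*_{ij})$. We regard $\xi_{ij}$ as attached to the edge between row $i$ and column $j$. The *mean-square norm* is $(\mathbb E\|A\|_F^2/n^2)^{1/2}$ for $n\times n$ matrices and $(\mathbb E\|A\|_F^2/(2n^2))^{1/2}$ for $2n\times2n$ matrices.

A *diagram* $\tau$ is a finite simple bipartite graph with a row side, a column side, and an ordered pair of distinct roots. Only the roots may be isolated. Each edge $e$ carries a centered function $f_e$ of $\xi$ with all moments finite. If $\tau$ has $|\tau|$ vertices, define the $2n\times2n$ matrix

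$$D_\tau(i,j)=n^{1-|\tau|/2}\sum_\iota\prod_ef_e(\xi_{\iota(e)}). \tag{9}$$

The sum runs over side-preserving injections that send the roots to $(i,j)$. When the roots go from a row to a column, we identify $D_\tau$ with its $n\times n$ block.

Two products in (9) are uncorrelated unless they use the same edges. Hence, for distinct $i,j$ on the appropriate sides,

$$\mathbb E\,D_\tau(i,j)D_\pi(i,j)\to(\tau,\pi):=\sum_{\chi}\prod_e\mathbb E\big[f_ef_{\chi(e)}\big], \tag{10}$$

where $\chi$ runs over the isomorphisms $\tau\to\pi$ that preserve roots and sides.

We use the following constructions, all extended multilinearly to finite linear combinations.

- A *block* has its roots on opposite sides and is a single edge or a 2-connected graph. Thus it stays connected after the deletion of any vertex. The edge labeled by $W$ is denoted by $\mathbf w$, and $\tau^T$ is $\tau$ with its roots swapped.
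- A *chain* $\pi_1\cdots\pi_l$ is obtained by gluing the second root of each block to the first root of the next. It is *long* if $l\ge2$. A long chain has no edge between its roots, and it stays connected when both roots are deleted.
- The *parallel composition* $\tau\parallel\pi$ glues two diagrams at their roots.

A parallel composition of at least two row-to-column diagrams, all long chains except for at most one edge, is a block. Indeed, after a nonroot vertex is deleted, every remaining vertex still reaches a root, and another member joins the two roots. After a root is deleted, every vertex reaches the other root.

**Lemma 6.** *The following hold, with $o(1)$ measured in the mean-square norm.*

(a) *If $\tau$ is a block and the chain $\pi_1\cdots\pi_l$ starts on the side where $\tau$ ends, then*

$$n^{-1/2}D_\tau D_{\pi_1\cdots\pi_l}=D_{\tau\pi_1\cdots\pi_l}+(\tau^T,\pi_1)D_{\pi_2\cdots\pi_l}+o(1).$$

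*For $l=1$, the last matrix is $\sqrt n$ times the identity on the side where $\tau$ starts.*

(b) *If $\tau,\pi_1,\dots,\pi_l$ are long row-to-column chains, then*

$$D_\tau\circ D_{\pi_1\parallel\cdots\parallel\pi_l}=D_{\tau\parallel\pi_1\parallel\cdots\parallel\pi_l}+\sum_{a=1}^l(\tau,\pi_a)D_{\parallel_{b\ne a}\pi_b}+o(1).$$

*The empty parallel composition gives the all-ones matrix.*

(c) *If $\tau$ and $\pi$ are row-to-column diagrams, each connected or edgeless, then $\langle D_\tau,D_\pi\rangle\to(\tau,\pi)$ in probability.*

*Proof.* Let $\pi$ denote the second factor in each case. Split the double sum according to which vertices of $\tau$ and $\pi$ have the same image, and call these vertices *shared*. On an edge used twice, write the product of the two labels as its mean plus a centered function. Choosing the mean deletes the edge. This produces finitely many terms.

In a given term, let $I$ be the set of vertices that have become isolated, excluding the two roots of the product. All of them are shared. Let $B$ be the set of remaining shared vertices. Every edge at a vertex of $I$ is used twice, so

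$$\text{in both }\tau\text{ and }\pi,\text{ all neighbors of }I\text{ lie in }I\cup B. \tag{11}$$

Summation over $I$ gives a deterministic factor $(1+o(1))n^{|I|}$. There remain $V=|\tau|+|\pi|-2|I|-|B|$ vertices. By the orthogonality used in (10), the unnormalized sum over them has mean-square norm $O(n^{V/2-1})$. This is also true when the two roots coincide, since then only $n$ entries occur. The term therefore has size

$$O(n^{(1-|B|)/2})\ \text{ in (a)},\qquad O(n^{(2-|B|)/2})\ \text{ in (b) and (c)}. \tag{12}$$

(a) The middle vertex of the product is always shared. If $I$ is empty, the only nonnegligible term has no other shared vertex, and it equals $D_{\tau\pi}$.

Suppose that $I$ is nonempty. The first root of $\tau$ is not in $I$, so connectedness and (11) force $B\ne\emptyset$. By (12), we may assume that $B=\{b\}$. Since $\tau-b$ is connected, $I$ consists of all its vertices, and $b$ is the first root of $\tau$.

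Thus $\tau$ is matched with a subgraph of $\pi$ that contains the first root of $\pi$. Being an edge or 2-connected, this subgraph lies in $\pi_1$. Since $\pi_1-b$ is connected, (11) shows that it equals $\pi_1$.

The second root of $\pi_1$ is not in $I$, because it is a root of the product or has an edge in $\pi_2$. Hence it is $b$. These terms correspond exactly to the isomorphisms $\tau^T\to\pi_1$, and their sum is the second term in (a).

(b), (c) Both roots belong to $B$, so in a nonnegligible term $B$ consists of the roots. By (11), $I$ is then a union of components of each diagram with its roots deleted. In (b), this means that $I$ is empty or that $\tau$ is matched with one $\pi_a$. This proves (b).

In (c), the edgeless terms sum to $(\tau,\pi)+o(1)$. In any other nonnegligible term, an edge at a root survives, by connectedness. The average entry of such a term has second moment $O(1/n)$, again by orthogonality. □

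We consider two classes of sequences of random $n\times n$ matrices. A sequence is of *chain type* if, for every $\varepsilon>0$, it is eventually within mean-square distance $\varepsilon$ of $D_{\mathbf e}$ for some fixed combination $\mathbf e$ of $\mathbf w$ and long chains. It is of *block type* if the same holds with a combination $\mathbf z$ of blocks satisfying $(\mathbf z,\mathbf w)=0$.

By Lemma 6(c), the squared norm of either kind of sequence converges in probability to a constant, which we call its *variance*. The next two lemmas show that the two steps of the algorithm exchange these classes.

**Lemma 7.** *Let $E$ be of chain type with variance $v>0$, and put $y=N_{11}-\sqrt v\gamma$.*

(a) *The empirical law of the entries of $N-E$ converges weakly in probability to the law of $y$.*

(b) *Let $\phi$ be bounded and Lipschitz, with $\mathbb E\phi(y)=0$ and $\mathbb E\phi'(y)=1$. Then $E+\phi(N-E)$ is of block type with variance $\mathbb E\phi(y)^2-v>0$.*

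*Here $\infty$ is treated as an isolated point, with $\phi'(\infty)=0$.*

*Proof.* Approximate $E$ within $\varepsilon$ by $E'=aW+D_{\mathbf c}$, where $\mathbf c$ is a combination of long chains. Put $\omega=(\mathbf c,\mathbf c)$, and let $\Gamma\sim\mathcal N(0,\omega)$ be independent of $\xi=\xi_{11}$. If $\omega=0$, discard $\mathbf c$ and $\Gamma$.

Let $C_l$ be the matrix of the $l$-fold parallel power of $\mathbf c$. Let $H_l$ be the monic Hermite polynomials of $\Gamma$. On $L^2(\xi,\Gamma)$, define

$$J_n\big(f(\xi)H_l(\Gamma)\big)=\big(f(\xi_{ij})\,C_l(i,j)\big)_{ij}$$

for functions $f$ with all moments finite, and extend linearly.

The entry $C_l(i,j)$ is independent of $\xi_{ij}$. An isomorphism of parallel compositions permutes their members, so (10) gives $\mathbb EC_l(i,j)C_{l'}(i,j)\to\delta_{ll'}\,l!\,\omega^l$. Hence $J_n$ is asymptotically isometric. Moreover, Lemma 6(b) gives the Hermite recursion

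$$C_1\circ C_l=C_{l+1}+l\omega C_{l-1}+o(1).$$

Put $e=aW_{11}+\Gamma$, and suppose first that $N$ is finite. Apply Lemma 3 to entrywise multiplication by $N-E'$ and to multiplication by $N_{11}-e$. For $\mathcal D_0$, restrict the functions $f$ above to be bounded and supported where $|N_{11}|+|W_{11}|$ is bounded. This is a dense invariant space of analytic vectors, and hence a core. For every bounded continuous $F$, we obtain

$$F(N-E')\rightsquigarrow F(N_{11}-e). \tag{13}$$

Missing entries are handled by splitting $F$ with the indicator of $\{S=\infty\}$, since multiplication by this indicator commutes with $J_n$.

Lemma 6(c) and (13) give $\operatorname{av}F(N-E')\to\mathbb EF(N_{11}-e)$ in probability. Taking $F$ Lipschitz and letting $\varepsilon\to0$ proves (a).

For (b), we have $E'+\phi(N-E')\rightsquigarrow R:=e+\phi(N_{11}-e)$. The projection of $R$ onto $\operatorname{span}(1,W_{11},\Gamma)$ equals its projection onto $\operatorname{span}(1,e)$. By Gaussian integration by parts and the two conditions on $\phi$, this projection tends to zero as $\varepsilon\to0$.

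We may therefore approximate $R$ by a finite sum $p=\sum_lf_l(\xi)H_l(\Gamma)$ that is orthogonal to $1$, $W_{11}$, and $\Gamma$. Then $\mathbb Ef_0=\mathbb Ef_1=0$. Splitting each $f_l$ into its mean and a centered part shows that $J_np=D_{\mathbf z}$. Here $\mathbf z$ consists of single edges and parallel compositions with at least two members, all of which are blocks. Also $(\mathbf z,\mathbf w)=\mathbb E[pW_{11}]=0$.

Since $\phi$ is Lipschitz, $E+\phi(N-E)$ is of block type. Its variance is $\mathbb E(\sqrt v\gamma+\phi(y))^2=\mathbb E\phi(y)^2-v$. This is positive because $\phi$ is bounded and $\gamma$ is not. □

**Lemma 8.** (a) *If $f$ is bounded, odd, and monotone, then $f[W]$ is of chain type.*

*Next, let $V$ be of block type with variance $u>0$, and put $X=\tilde L+V$.*

(b) *We have $\mu(X)\to\mu_u$ weakly in probability.*

(c) *Let $h$ be odd and $C^1$, with $h$ and $h'$ bounded and $\operatorname{div}_{\mu_u}h=1$. Then $V-h[X]$ is of chain type with variance $\int h^2d\mu_u-u>0$.*

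*Proof.* Approximate $V$ within $\varepsilon$ by $V'=\sqrt{u'}D_{\mathbf z}$, where $(\mathbf z,\mathbf z)=1$ and $(\mathbf z,\mathbf w)=0$. Part (a) will use only $\mathbf w$.

Let $\mathcal H$ be the full Fock space whose orthonormal basis consists of the words in two letters $w,z$, including the empty word $\varnothing$. Let $s_w$ be the sum of the operator that prepends $w$ and its adjoint, and define $s_z$ likewise.

These operators are free standard semicircular variables for the faithful trace $T\mapsto\langle T\varnothing,\varnothing\rangle$. Consequently [25], the operator $x=g(s_w)+\sqrt{u'}s_z$ has law $\mu_{u'}$, and

$$\langle h(x)\varnothing,z\rangle=\sqrt{u'}\,\operatorname{div}_{\mu_{u'}}h. \tag{14}$$

This is the Schwinger–Dyson identity for polynomials, extended by $C^1$ approximation. The spectrum of $s_w$ is absolutely continuous, since $s_w$ is a unilateral shift plus its adjoint.

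Set $J_n\varnothing=\sqrt nI_{2n}$. For a nonempty word, replace its letters by $\mathbf w+\mathbf w^T$ and $\mathbf z+\mathbf z^T$, form all chains with matching sides, and take the sum of their matrices. An isomorphism of chains matches their blocks in order, so $J_n$ is asymptotically isometric by (10). Lemma 6(a) states that

$$n^{-1/2}\hat WJ_np=J_ns_wp+o(1),\qquad n^{-1/2}\hat D_{\mathbf z}J_np=J_ns_zp+o(1).$$

By Lemma 3, for every bounded $f$ with countably many discontinuities,

$$A_n\rightsquigarrow a\quad\Longrightarrow\quad f(\hat W/\sqrt n)A_n\rightsquigarrow f(s_w)a. \tag{15}$$

Only words of odd length contribute to the upper right $n\times n$ block. The word $w$ contributes $W$, the word $z$ contributes $D_{\mathbf z}$, and all longer words contribute long chains. Taking $a=\varnothing$ in (15) therefore proves (a).

Put $X'=\tilde L+V'$. By (15) with $f=g$, we have $n^{-1/2}\hat X'J_np\rightsquigarrow xp$. A second application of Lemma 3 gives

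$$\sqrt n\,F(\hat X'/\sqrt n)\rightsquigarrow F(x)\varnothing$$

for every bounded continuous $F$. Nonempty words give matrices with zero diagonal. Taking traces thus shows that $\mu(X')\to\mu_{u'}$. Letting $\varepsilon\to0$ proves (b).

The dilation of $V'-h[X']$ has limit $\sqrt{u'}z-h(x)\varnothing$. By (14), the coefficient of the word $z$ in this vector tends to zero as $\varepsilon\to0$, and its squared norm tends to $\int h^2d\mu_u-u$. Since $h$ is Lipschitz, this gives the type and the variance in (c).

If that variance were zero, faithfulness would give $h(x)=\sqrt u\,s_z$ at $u'=u$. Then $s_z$ would commute with $g(s_w)$, which is impossible for two free, centered, nonzero variables. □

We can now prove the main convergence theorem.

**Theorem 9.** *Let Assumption 4 hold. Take $0<m<t<(1-\rho)^2$, and choose $\eta$ by (6). Suppose that*

$$\mathbb E\big[(2\psi'-\psi^2)(S/s+\gamma)\big]\ge1-m\qquad\text{for all }0<s\le\bar s:=\Big(2+\frac1{t-m}\Big)^{1/2}. \tag{16}$$

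*Then, for every fixed $k$, the error $\|L^k-L^*\|^2$ converges in probability as $n\to\infty$ to a constant $\bar v_k$, and*

$$\bar v_k\le q^k+\frac{1-t}{t-m}\,\sigma^2,\qquad q=\frac{m(1-t)}{t(1-m)}<1. \tag{17}$$

*Proof.* Write $o_P(1)$ for a matrix whose norm tends to zero in probability. We prove by induction that $L^k-L^*=E^k+o_P(1)$, where $E^k$ is of chain type with a variance $\bar v_k>0$ satisfying (17), and that $v_k\to\bar v_k$ in probability. For $k=0$, take $E^0=-\tilde L$ and use (8) and Lemma 8(a).

Assume the claim for $k$, and put $s^2=\bar v_k+\sigma^2$. Then $s\le\bar s$ by (17). By Lemma 7(a), the empirical law of $Y^k$ converges to the law of $Y=S/s+\gamma$. This law has no finite atoms, so $\operatorname{av}\psi(Y^k)$ and $\operatorname{av}\psi'(Y^k)$ converge to $\mathbb E\psi(Y)$ and $\mathbb E\psi'(Y)$.

Condition (16) implies that $\mathbb E\psi'(Y)>0$ and $\mathbb E\psi(Y)^2/(\mathbb E\psi'(Y))^2\le1/(1-m)$. Therefore $P^k=\phi(N-E^k)+o_P(1)$, where

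$$\phi(y)=s\,\frac{\psi(y/s)-\mathbb E\psi(Y)}{\mathbb E\psi'(Y)}.$$

By Lemma 7(b), $X^k=\tilde L+V^k+o_P(1)$, where $V^k$ is of block type. Its variance $u$ is the limit of $u_k$, and

$$0<u\le\frac{s^2}{1-m}-\bar v_k=\frac{m\bar v_k+\sigma^2}{1-m}. \tag{18}$$

Lemma 8(b) gives $\mu(X^k)\to\mu_u$. Hence the function used in Step 2 converges uniformly, together with its derivative, to $h_0=h_{\mu_u,\eta\sqrt u}$. Its divergence converges to $\operatorname{div}_{\mu_u}h_0$, which is positive by Lemma 2.

With $h=h_0/\operatorname{div}_{\mu_u}h_0$, it follows that

$$L^{k+1}-L^*=V^k-h[\tilde L+V^k]+o_P(1).$$

By Lemma 8(c), the main term is of chain type. Its variance $\bar v_{k+1}$ is positive and is the limit of $v_{k+1}$. From (7) and (18),

$$\bar v_{k+1}\le\frac{1-t}t\cdot\frac{m\bar v_k+\sigma^2}{1-m}.$$

This affine bound has slope $q$ and fixed point $(1-t)\sigma^2/(t-m)$, which gives (17) for $k+1$. □

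## 5. Application to the Stable Principal Component Pursuit Problem

We first give two choices of $\psi$. The second involves the minimax risk of soft thresholding [28],

$$m(\alpha)=\inf_{\kappa>0}\big\{\alpha(1+\kappa^2)+(1-\alpha)\,\mathbb E(|\gamma|-\kappa)_+^2\big\}. \tag{19}$$

Since $\mathbb E(|\gamma|-\kappa)_+^2\le e^{-\kappa^2/2}$, the choice $\kappa^2=2\log(1/\alpha)$ gives $m(\alpha)\le2\alpha\log(e/\alpha)$.

**Corollary 10.** *Let Assumption 4 hold. Suppose that either*

(i) *$\alpha<(1-\rho)^2$ and $\mathbb P(0<|S|<K)\le1/K$, for a sufficiently large $K=K(\rho,\alpha)$; or*

(ii) *$m(\alpha)<(1-\rho)^2$, with no further condition on $S$.*

*Then there are $\psi$, $\eta$, $q<1$, and $C$, depending only on $\rho$, $\alpha$, and the case, such that for every fixed $k$ and $\varepsilon>0$,*

$$\mathbb P\big(n^{-2}\|L^k-L^*\|_F^2\le q^k+C\sigma^2+\varepsilon\big)\to1 .$$

*Proof.* (i) Choose $\alpha<m<t<\theta^2$, and let

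$$\psi(y)=\operatorname{sign}(y)\min\{|y|,(2\kappa-|y|)_+\}.$$

The function $F=2\psi'-\psi^2$ is at least $-2-\kappa^2$ and vanishes for $|y|>2\kappa$. With $p=\mathbb P(|\gamma|\ge\kappa)$, we also have $\mathbb EF(\gamma)\ge1-4p$.

If $K\ge3\kappa\bar s$, then $|S|\ge K$ and $|S/s+\gamma|\le2\kappa$ together force $|\gamma|\ge\kappa$. For large $\kappa$, the left side of (16) is therefore at least

$$(1-\alpha)(1-4p)-(2+\kappa^2)(p+1/K).$$

This exceeds $1-m$ if we take first $\kappa$ and then $K$ large. Theorem 9 applies.

(ii) Choose $m(\alpha)<m<t<\theta^2$, and let $\psi$ clip to $[-\kappa,\kappa]$. Then $F\ge-\kappa^2$, and Stein's identity gives $\mathbb EF(\gamma)=1-\mathbb E(|\gamma|-\kappa)_+^2$. A nearly optimal $\kappa$ in (19) yields (16). □

Case (i) with $S\in\{0,\infty\}$ is matrix completion at any sampling rate above $\rho(2-\rho)$. The next theorem shows, by the information argument of [14], that the threshold in case (i) cannot be raised.

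**Theorem 11.** *Let $L^*=AB^T/\sqrt r$, where $A,B\in\mathbb R^{n\times r}$ are independent standard Gaussian matrices and $r/n\to\rho$. Let $S=0$ with probability $1-\alpha$, and otherwise let $S$ have a density with finite variance and finite differential entropy. There is $c>0$ such that, for every $\sigma\in(0,1]$ and all estimators $\check L=\check L(M)$,*

$$\liminf_{n\to\infty}\mathbb E\|\check L-L^*\|^2\ge c\,\sigma^{2(1-\alpha)/(\rho(2-\rho))}. \tag{20}$$

*If $\alpha>(1-\rho)^2$, the exponent is smaller than $2$.*

*Proof.* Let $\mathcal I$ be the mutual information between $(A,B)$ and $M$, and reveal the support of $S^*$. The channel is memoryless, and each entry of $L^*$ has variance one. A clean entry carries at most $\frac12\log(1+\sigma^{-2})$ nats. A corrupted entry carries at most a constant, by the assumptions on the density. Thus

$$\mathcal I\le\tfrac12(1-\alpha)n^2\log(\sigma^{-2})+Cn^2. \tag{21}$$

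Split $A$ into its first $r$ rows $A_1$ and its remaining rows $A_2$. The chain rule gives

$$\mathcal I\ge I(B;M\mid A_1)+I(A_2;M\mid A_1,B).$$

Given $A_1$, the top block of $L^*$ is Gaussian in dimension $d_1=rn$, with covariance determinant $\det(A_1A_1^T/r)^n$. Given $(A_1,B)$, the bottom block is Gaussian on a subspace of dimension $d_2=r(n-r)$, with determinant $\det(B^TB/r)^{n-r}$. Both expected log-determinants are at least $-Cn^2$, because $\sum_{j\le r}\mathbb E\log(\chi_j^2/r)\ge-Cr$.

Put $\Delta=\mathbb E\|\check L-L^*\|^2$. The Gaussian maximum entropy bound, applied to the estimation error in each block, yields

$$\mathcal I\ge\sum_{i=1}^2\frac{d_i}2\log\frac{d_i}{n^2\Delta}-Cn^2 .$$

Since $(d_1+d_2)/n^2\to\rho(2-\rho)$, comparison with (21) proves (20). □

This ensemble satisfies Assumption 4, and its errors can be as gross as desired. The theorem also rules out an $O(\sigma^2)$ bound in probability. Indeed, projecting an estimator onto $\{\|L\|\le2\}$ would turn such a bound into one in expectation.

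Finally, we show that the convex program stops short of the threshold.

**Theorem 12.** *Let Assumption 4 hold with $S$ finite, $\nu(\{0\})=1-\rho$, and $\mathbb P(S\ne0)=\alpha$, where $(1-\rho)^3<\alpha<1$. There is $c>0$ such that, with probability tending to one, every solution $(\check L,\check S)$ of (2), for all $\lambda>0$ and $\delta\ge0$, satisfies*

$$\|\check L-L^*\|+\|\check S-S^*\|\ge c .$$

*Proof.* We construct almost orthogonal test matrices, and then show that a dual certificate would violate Bessel's inequality.

Let $\tilde L=\sqrt n\sum_ix_ia_ib_i^T$ be a compact SVD, and put $R=\sqrt n\sum_ia_ib_i^T$. By Lemma 8(a), $R=(\operatorname{sign}g)[W]$ is of chain type, and $\|R\|^2\to\rho$.

Let $\mathcal P$ restrict a matrix to the support of $S^*$. Let $\mathcal Q$ multiply a matrix on the left and on the right by the projections onto the left and right null spaces of $\tilde L$. Define

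$$\mathcal A=\frac{\mathcal P-\alpha}{\sqrt{\alpha(1-\alpha)}},\qquad\mathcal B=\frac{\mathcal Q-\theta^2}{\sqrt{\theta^2(1-\theta^2)}}.$$

These operators are self-adjoint. For suitable constants, $\mathcal A^2=1+c_1\mathcal A$ and $\mathcal B^2=1+c_2\mathcal B$.

The operator $\mathcal A$ multiplies each entry by a centered function of $S^*_{ij}$. It turns $\mathbf w$ into an edge orthogonal to $\mathbf w$, and it puts an edge in parallel with each long chain. Hence it maps chain type to block type.

The operator $\mathcal B$ maps block type to chain type. To see this, use the notation in the proof of Lemma 8, and let $f$ be the indicator of $\{g=0\}$. Then $f(s_w)\varnothing=\sum_i\beta_iw^i$ with $\beta_0=\theta$. Apply (15), transpose (which reverses words), and apply (15) again. The dilation of $\mathcal QD_{\mathbf z}$ has limit $\sum_{i,j}\beta_i\beta_j\,w^izw^j$. The coefficient of the word $z$ is $\theta^2$, and $\mathcal B$ removes it.

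Set $V_0=R$, $V_{2j+1}=\mathcal AV_{2j}$, and $V_{2j+2}=\mathcal BV_{2j+1}$. By Lemma 6(c), terms of opposite parity are asymptotically orthogonal, and $\langle\operatorname{sign}S^*,V_{2j}\rangle\to0$.

For $k,l\ge1$ of equal parity, the quadratic identities give $\langle V_k,V_l\rangle-\langle V_{k-1},V_{l-1}\rangle\to0$. Moreover, $\mathcal BR$ is a multiple of $R$, so $\langle V_0,V_{2j}\rangle\to0$ for $j\ge1$. Thus

$$\langle V_k,V_l\rangle\to\rho\,\delta_{kl}\quad\text{in probability}. \tag{22}$$

Now suppose that a solution lies within distance $c$ of $(L^*,S^*)$. It is optimal among pairs with the same sum. Hence there is $Y\in\sqrt n\,\partial\|\check L\|_*\cap\lambda_0\,\partial\|\check S\|_1$, where $\lambda_0=\lambda\sqrt n$. In particular, $\|Y\|\le1$.

The subgradient equalities and (8) imply, with probability tending to one,

$$\frac1n\sum_ix_i\Big(1-\frac{a_i^TYb_i}{\sqrt n}\Big)\le4c,\qquad\frac1{n^2}\sum_{i,j}|S^*_{ij}|\Big(1-\frac{\operatorname{sign}(S^*_{ij})Y_{ij}}{\lambda_0}\Big)\le2c .$$

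All the brackets lie in $[0,2]$. The limiting fractions of nonzero $x_i$ and of nonzero $|S^*_{ij}|$ below $\sqrt c$ tend to zero with $c$. Hence the corresponding unweighted sums of brackets, over the nonzero terms, are also small.

Both $\|Yb_i/\sqrt n-a_i\|_2^2$ and $\|Y^Ta_i/\sqrt n-b_i\|_2^2$ are at most twice the $i$th bracket. So, for any $\varepsilon\in(0,\sqrt\alpha/4)$, a sufficiently small $c$ ensures that

$$\|Y-\mathcal QY-R\|\le\varepsilon,\qquad\|\mathcal PY/\lambda_0-\operatorname{sign}S^*\|\le\varepsilon. \tag{23}$$

The second inequality and $\|Y\|\le1$ give $\lambda_0\le2/\sqrt\alpha$. The events used here do not depend on $\lambda$ or $\delta$.

Put $y_k=\langle Y,V_k\rangle$. By (23), up to errors $O(\varepsilon)+o(1)$,

$$y_0=\rho,\qquad y_{2j+1}=-\sqrt{\frac\alpha{1-\alpha}}\,y_{2j},\qquad y_{2j+2}=\sqrt{\frac{1-\theta^2}{\theta^2}}\,y_{2j+1}.$$

For every fixed $J$, Bessel's inequality and (22) now give

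$$1\ge\frac\rho{1-\alpha}\sum_{j=0}^{J}\Big(\frac{\alpha(1-\theta^2)}{(1-\alpha)\theta^2}\Big)^j-O_J(\varepsilon)-o(1). \tag{24}$$

As $J\to\infty$, the main term tends to $\rho\theta^2/(\theta^2-\alpha)$ if $\alpha<\theta^2$, and to infinity otherwise. This limit exceeds one because $\alpha>\theta^3$. Choosing $J$ large, then $\varepsilon$ small, and then $c$ small contradicts (24). □

For example, take $\rho=1/2$. Program (2) fails once more than one eighth of the entries are corrupted. Algorithm 1 handles every fraction of gross errors below one quarter, and no method is stable for all such models above one quarter.

## 6. Concluding Remarks

For Haar singular vectors and i.i.d. gross errors, iterations of the same cost as those in [1] give stable recovery throughout the counting region (3). The rate is linear and depends on neither the dimension nor the condition number. The convex model covers a strictly smaller region.

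Several questions remain open. We have not proved exact recovery at finite $n$, and we do not bound how large $n$ must be. For errors comparable in size to the entries of $L^*$, a logarithmic gap remains between Corollary 10(ii) and (3). Deterministic incoherent matrices and the nonnegative factors used in [1] are outside Assumption 4. Finally, the bandwidth (6) was chosen for the proof, and we report no numerical experiments.

## References

[1] F. Ma, M. Ni, L. Zhu, and Z. Yu, "An implementable first-order primal-dual algorithm for structured convex optimization," *Abstract and Applied Analysis*, Article ID 396753, 2014.

[2] Z. Zhou, X. Li, J. Wright, E. Candès, and Y. Ma, "Stable principal component pursuit," arXiv:1001.2363.

[3] E. Candès, X. Li, Y. Ma, and J. Wright, "Robust principal component analysis?" *Journal of the ACM*, vol. 58, 2011.

[4] A. Ganesh, J. Wright, X. Li, E. Candès, and Y. Ma, "Dense error correction for low-rank matrices via principal component pursuit," arXiv:1001.2362.

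[5] J. Wright et al., "Robust principal component analysis: exact recovery of corrupted low-rank matrices," arXiv:0905.0233.

[6] Y. Chen, J. Fan, C. Ma, and Y. Yan, "Bridging convex and nonconvex optimization in robust PCA: noise, outliers, and missing data," arXiv:2001.05484.

[7] P. Netrapalli, U. N. Niranjan, S. Sanghavi, A. Anandkumar, and P. Jain, "Non-convex robust PCA," arXiv:1410.7660.

[8] T. Tong, C. Ma, and Y. Chi, "Accelerating ill-conditioned low-rank matrix estimation via scaled gradient descent," arXiv:2005.08898.

[9] J. Tanner and K. Wei, "Normalized iterative hard thresholding for matrix completion," *SIAM Journal on Scientific Computing*, vol. 35, 2013.

[10] Y. Kabashima, F. Krzakala, M. Mézard, A. Sakata, and L. Zdeborová, "Phase transitions and sample complexity in Bayes-optimal matrix factorization," *IEEE Transactions on Information Theory*, vol. 62, 2016.

[11] E. Romanov and M. Gavish, "Near-optimal matrix recovery from random linear measurements," *Proceedings of the National Academy of Sciences*, vol. 115, 2018.

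[12] A. Maillard, E. Troiani, S. Martin, F. Krzakala, and L. Zdeborová, "Bayes-optimal learning of an extensive-width neural network from quadratically many samples," *NeurIPS*, 2024.

[13] R. Berthier, A. Montanari, and P.-M. Nguyen, "State evolution for approximate message passing with non-separable functions," *Information and Inference*, vol. 9, 2020.

[14] Y. Wu and S. Verdú, "Optimal phase transitions in compressed sensing," *IEEE Transactions on Information Theory*, vol. 58, 2012.

[15] D. Donoho, A. Javanmard, and A. Montanari, "Information-theoretically optimal compressed sensing via spatial coupling and approximate message passing," *IEEE Transactions on Information Theory*, vol. 59, 2013.

[16] J. Ma and L. Ping, "Orthogonal AMP," *IEEE Access*, vol. 5, 2017.

[17] S. Rangan, P. Schniter, and A. Fletcher, "Vector approximate message passing," *IEEE Transactions on Information Theory*, vol. 65, 2019.

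[18] Z. Xue, X. Yuan, and Y. Yang, "Turbo-type message passing algorithms for compressed robust principal component analysis," *IEEE Journal of Selected Topics in Signal Processing*, vol. 12, 2018.

[19] J. Bun, R. Allez, J.-P. Bouchaud, and M. Potters, "Rotational invariant estimator for general noisy matrices," *IEEE Transactions on Information Theory*, vol. 62, 2016.

[20] E. Troiani, V. Erba, F. Krzakala, A. Maillard, and L. Zdeborová, "Optimal denoising of rotationally invariant rectangular matrices," *Mathematical and Scientific Machine Learning*, 2022.

[21] K. Ahn, D. Medarametla, and A. Potechin, "Graph matrices: norm bounds and applications," arXiv:1604.03423.

[22] C. Jones and L. Pesenti, "Fourier analysis of iterative algorithms," arXiv:2404.07881.

[23] R. B. Dozier and J. W. Silverstein, "On the empirical distribution of eigenvalues of large dimensional information-plus-noise-type matrices," *Journal of Multivariate Analysis*, vol. 98, 2007.

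[24] P. Biane, "On the free convolution with a semi-circular distribution," *Indiana University Mathematics Journal*, vol. 46, 1997.

[25] J. A. Mingo and R. Speicher, *Free Probability and Random Matrices*, Springer, 2017.

[26] K. Kozhasov, "On minimality of determinantal varieties," *Linear Algebra and its Applications*, vol. 626, 2021.

[27] H. F. Trotter, "Approximation of semi-groups of operators," *Pacific Journal of Mathematics*, vol. 8, 1958.

[28] D. Donoho, I. Johnstone, and A. Montanari, "Accurate prediction of phase transitions in compressed sensing via a connection to minimax denoising," *IEEE Transactions on Information Theory*, vol. 59, 2013.
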